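# The Exact Key Rate of Randomized Encodings Against Coherent Adversarial Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum data can be shielded from an adversary by an isometric encoder drawn secretly from a public codebook. With an unlimited key, worst-case errors on a fraction $p$ of the qubits allow the same rate $Q(p)$ as independent depolarizing noise. We determine how much key this takes. Our adversary makes polynomially many single-qubit interactions, at locations chosen adaptively and in superposition, and never exceeds error weight $pn$. Whenever $Q(p)>0$, we prove that the rate $Q(p)$ is attainable if and only if the key rate is at least $Q(p)-[1-h(p)-p\log_2 3]$. The cost of secrecy is thus exactly the excess of the depolarizing capacity over the hashing bound. In particular, isometric codes with no key or a sublinear key have a strictly lower error threshold than those with a long key. For such encoders, this disproves an equality suggested by Leung and Smith. The lower bound rests on an attack that realizes the quantum Wasserstein distance by single-qubit interactions. The matching codebooks come from a random construction and are not computationally efficient.

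## I. Introduction

Quantum classifiers can be misled by small, deliberate changes to their inputs [1,2]. Gong, Yuan, Li and Deng proposed a defense that does not depend on the classifier [3]. The sender encodes the data with a secretly chosen member of a codebook, and the receiver decodes before classifying. They studied error-correcting encoders against local attacks and argued that the encoder must be kept confidential. That argument uses a vulnerability bound for random product states, which does not cover encoded states. Two basic questions therefore remain. Does a secret encoder outperform the best public one, and how large must the codebook be?

Earlier work suggests that very little secrecy is needed. A secret permutation makes worst-case errors resemble random ones, at a cost of $O(n\log n)$ key bits. Leung and Smith showed that $O(\log n)$ bits already give the hashing rate, and considered it plausible that a negligible key gives the full depolarizing capacity [4]. Ma, Tan and Wright reached the hashing rate with no key [5]. Keyless codes approach the no-cloning limit over large alphabets [6,7]. Logarithmic keys also attain capacity for classical worst-case errors [8] and for quantum jammers without an error budget [9].

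In this paper we show that this pattern fails for qubit codes, and we find the exact size of the failure. Let $h$ be the binary entropy, let $Q(p)$ be the quantum capacity of the depolarizing channel, and put
$$
H_4(p)=h(p)+p\log 3,\qquad \Delta(p)=Q(p)-\bigl(1-H_4(p)\bigr).
$$
For isometric encoders and the coherent attacks defined below, and whenever $Q(p)>0$, a codebook of size $2^{\Delta(p)n+o(n)}$ is necessary and sufficient to attain $Q(p)$. Degenerate codes make $\Delta(p)$ positive at high noise [10,11]. At $p=0.1948$, for example, more than $0.02n$ secret bits are required. The theorem identifies the key rate in terms of $Q(p)$, although $Q(p)$ itself is unknown in this range.

The mechanism is as follows. A code that beats the hashing bound must be degenerate. If the key is too short to hide this degeneracy, the adversary can use it to imitate, with constant fidelity, depolarizing noise stronger than her budget would otherwise allow.

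Three borrowed tools enter the lower bound. The first is the Wasserstein distance of De Palma, Marvian, Trevisan and Lloyd [12]. The second is the catalyst method that Belovs and Yolcu introduced in query complexity [13]. The third is a strong converse for quantum capacity [14], whose proof we include. Our contributions are the attack built from the first two, an inequality showing that degeneracy makes this attack cheaper, and a matching codebook.

Section II sets up the model. Section III gives the codebook, and Sec. IV gives the attack and the exact key rate. Section V discusses limitations. The longer proofs are in the appendices.

## II. Basic Concepts and General Framework

Logarithms are binary. We write $S$ for von Neumann entropy, $\Phi$ for the maximally entangled state, and $|P|$ for the weight of a Pauli operator $P$. The depolarizing channel is
$$
\mathcal N_p(\rho)=(1-p)\rho+\tfrac p3\,(X\rho X+Y\rho Y+Z\rho Z),
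$$
and $\mathcal N_p^c$ is its complementary channel. By the quantum capacity theorem [15],
$$
Q(p)=\sup_m\frac1m\max_\rho I_c(\rho),\qquad 
I_c(\rho)=S\bigl(\mathcal N_p^{\otimes m}(\rho)\bigr)-S\bigl(\mathcal N_p^{c\,\otimes m}(\rho)\bigr).
\tag{1}
$$
The maximally mixed input gives $1-H_4(p)$, so $\Delta(p)\ge0$. Let $p^*$ be the noise level at which $Q$ vanishes. It is known that $0.1948<p^*\le1/4$ [11,16], whereas $1-H_4(p)$ changes sign near $0.1893$.

Alice sends $n$ qubits to Bob, and Eve acts on them in transit.

**Definition 1.** Eve has a finite workspace, initially in a fixed pure state. A *step* is an arbitrary workspace unitary followed by a unitary $I\oplus U_1\oplus\dots\oplus U_n$. The sum refers to a decomposition $F_0\oplus\dots\oplus F_n$ of the workspace, and $U_i$ acts only on $F_i$ and qubit $i$. A *weight-$t$ attack* consists of at most $n^2$ steps, after each of which the accumulated isometry has the form
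$$
A=\sum_{|P|\le t}P\otimes|e_P\rangle .
\tag{2}
$$
The workspace is discarded at the end.

Taking the trace of $A^\dagger A=I$ gives $\sum_P\|e_P\|^2=1$. Any sequence of $t$ steps is a weight-$t$ attack, and this includes the local unitary attacks of Ref. [3]. So is an arbitrary joint channel on $t$ adaptively chosen qubits, since Eve can swap them into her workspace and later swap them back. The limit $n^2$ can be replaced by any larger subexponential function.

Leung and Smith allow every isometry of the form (2), without asking how it is implemented [4]. We indicate below which results extend to their larger class.

**Definition 2.** A *codebook* consists of isometries $V_z$ from $\mathbb C^M$ into $n$ qubits, decoding channels $\mathcal D_z$, and probabilities $p_z$, for $z=1,\dots,K$. Alice and Bob share $z$. Eve knows the codebook but is not given $z$. The *error* is
$$
\varepsilon=\sup_{\mathcal A,\psi}\Bigl[1-\sum_zp_z\langle\psi|\,\mathcal D_z\circ\mathcal A\,(V_z\psi V_z^\dagger)\,|\psi\rangle\Bigr].
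$$
Here $\mathcal A$ ranges over weight-$\lfloor pn\rfloor$ attacks, and $\psi$ over pure inputs that may be entangled with a reference. A pair $(r,\kappa)$ is *achievable* if there are codebooks for all large $n$ with
$$
\varepsilon\to0,\qquad \liminf \frac{\log M}{n}\ge r,\qquad \limsup\frac{\log K}{n}\le\kappa .
$$
We write $Q_{\rm adv}(p,\kappa)$ for the largest achievable $r$.

The largest rate exists because the set of achievable pairs is closed, by a diagonal argument.

This is the appropriate requirement for a defense that is independent of the classifier. Error $\varepsilon$ changes the label distribution of any classifier by at most $\sqrt\varepsilon$ in total variation. Conversely, suppose that this change is at most $\varepsilon'$ for every classifier and input. Testing for the input state itself shows that the entanglement infidelity is at most $3\varepsilon'/2$ [17]. Our lower bound uses only this entanglement infidelity.

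## III. Defending Against Worst-Case Errors with a Secret Codebook

We first show that the key only has to make up the amount by which the rate exceeds the hashing bound.

**Theorem 1.** *Let $0<p<p^*$ and $0<r\le Q(p)$. Then $(r,\kappa)$ is achievable whenever*
$$
\kappa\ge\max\{0,\;r-1+H_4(p)\}.
$$
*After an arbitrarily small loss in both rates, the error is exponentially small in $n$.*

*Proof.* We outline the argument here and give it in full in Appendix A. We start from a good code for depolarizing noise whose noisy output nearly fills the Hilbert space. After unlikely components are removed, the Gram matrix of its errors has norm about $M2^{nH_4(p)}/2^n$. We draw slightly more than this many random permutations and local Clifford rotations of the code, and apply matrix concentration to all attacks at once. Finally, we follow the attack step by step to show that Eve cannot steer the state into the removed components. ∎

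There are about $2^{nH_4(p)}$ Pauli errors of weight at most $pn$. The condition of Theorem 1 therefore reads
$$
M\cdot(\text{number of errors})\lesssim K\cdot2^n .
$$
This is the quantum Hamming bound with the dimension multiplied by the size of the codebook. Against the larger class of Leung and Smith, the same proof shows that key rate $H_4(p)$ suffices.

## IV. Attacking Smaller Codebooks by Quantum Transport

For the lower bound we must attack an arbitrary codebook, with no assumption on its structure. We use the distance of Ref. [12], extended by a reference system that Eve cannot touch.

**Definition 3.** For states $\psi,\omega$ of a reference system and $n$ qubits, let
$$
W(\psi,\omega)=\min\Bigl\{\tfrac12\sum_{i=1}^n\|X_i\|_1:\ \psi-\omega=\sum_iX_i,\ \ X_i=X_i^\dagger,\ \ \operatorname{Tr}_iX_i=0\Bigr\}.
$$
We set $W=\infty$ if no such decomposition exists.

One step moves the state by at most one in this distance. Indeed, its effect in sector $F_i$ is a difference of two positive operators with equal partial traces over qubit $i$, and the weights of the sectors sum to at most one. The next theorem is a converse. Once the number of steps exceeds $W$ by any constant factor greater than one, Eve reaches the target with constant fidelity.

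**Theorem 2.** *Let $\psi$ be pure and let $W=W(\psi,\omega)<t$. There is a sequence of $t$ steps whose final state, on input $\psi$, has overlap at least*
$$
\frac{t-W}{t+W}
$$
*with a purification of $\omega$ on Eve's workspace.*

*Proof.* Take an optimal decomposition and split each $X_i=X_i^+-X_i^-$ into positive and negative parts. Then
$$
\psi+\sum_iX_i^-=\omega+\sum_iX_i^+,\qquad \operatorname{Tr}_iX_i^+=\operatorname{Tr}_iX_i^- .
\tag{3}
$$
Choose purifications $\xi=\psi\otimes|0\rangle$, $\tau$ and $v_i^\pm$ of $\psi$, $\omega$ and $X_i^\pm$ on a large enough space $F$. By the second identity, a unitary $U_i$ on qubit $i$ and $F$ maps $v_i^+$ to $v_i^-$.

Eve's workspace is $F$ together with a register having orthonormal states $|j\rangle$, $1\le j\le t$, and $|\bar i\rangle$, $1\le i\le n$. Put $v^\pm=\sum_i v_i^\pm|\bar i\rangle$, so that $\|v^\pm\|^2=W$.

By the first identity in (3), the vectors $\xi|j\rangle+v^-$ and $\tau|j\rangle+v^+$ have the same marginal outside the workspace. A workspace unitary therefore maps the first to the second. We choose it to act trivially on the sectors $|j'\rangle$ with $j'\ne j$. Step $j$ applies this unitary and then applies $U_i$ in each sector $|\bar i\rangle$. It maps
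$$
\xi|j\rangle+v^-\ \longmapsto\ \tau|j\rangle+v^- .
$$

Let $U$ be the product of the $t$ steps, and define
$$
a=\frac1{\sqrt t}\sum_j\xi|j\rangle,\qquad b=\frac1{\sqrt t}\sum_j\tau|j\rangle,\qquad c=\frac{v^-}{\sqrt t}.
$$
Then $U(a+c)=b+c$. The vector $a$ is a valid initial state, $b$ purifies $\omega$, and $c$ is orthogonal to both. Thus $c$ is a catalyst in the sense of Ref. [13], and Eve runs the steps without it.

Both $Ua$ and $b$ make the angle $\arctan\sqrt{W/t}$ with $b+c$. The triangle inequality for angles gives
$$
\operatorname{Re}\langle b|Ua\rangle\ge\cos\bigl(2\arctan\sqrt{W/t}\bigr)=\frac{t-W}{t+W}.\qquad∎
$$

We apply this theorem along the path $\omega_s=\mathcal N_s^{\otimes n}(\psi)$. Let $a_i(s)$ be the state obtained by applying $\mathcal N_s$ to every qubit except $i$. Define
$$
b_i(s)=\frac13\sum_{\sigma=X,Y,Z}\sigma_i\,a_i(s)\,\sigma_i,\qquad u_i(s)=\frac12\|a_i(s)-b_i(s)\|_1\le1 .
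$$
Since $d\omega_s/ds=\sum_i(b_i-a_i)$ and $\operatorname{Tr}_i(b_i-a_i)=0$,
$$
W(\psi,\omega_s)\le\int_0^s\sum_iu_i(x)\,dx .
\tag{4}
$$
The following lemma, proved in Appendix B, says that a state moving at nearly full speed must gain entropy at nearly the full rate.

**Lemma 1.** *For $0<s\le1/4$,*
$$
\frac{d}{ds}S(\omega_s)\ge nH_4'(s)-\frac3s\sum_i\bigl(1-u_i(s)\bigr).
$$

Theorem 2 guarantees only constant fidelity, so we also need a strong converse. The next lemma is proved in Appendix C.

**Lemma 2.** *(a) Fix $0\le s\le3/4$. If a sequence of codes of dimension $M$ has entanglement fidelity bounded away from zero over $\mathcal N_s^{\otimes n}$, then $\log M\le nQ(s)+o(n)$.*

*(b) If $0\le p<s\le3/4$, then $Q(s)\le\frac{3-4s}{3-4p}\,Q(p)$.*

We can now show that a codebook with too short a key must also withstand strictly stronger random noise.

**Theorem 3.** *Let $0<p\le1/4$. Suppose that $(r,\kappa)$ is achievable and that*
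$$
g=r-\kappa-1+H_4(p)>0 .
$$
*Define $s_0\in(0,p)$ by $H_4(s_0)=g/2$, and let $\gamma(g)=gs_0/12$. Then*
$$
r\le Q\bigl(p+\gamma(g)\bigr)\le\bigl(1-\gamma(g)\bigr)Q(p).
$$

*Proof.* Since $r\le1$, we have $g\le H_4(p)$, so $s_0$ exists. Give Alice half of $\Phi$, with reference $R$, and purify the key:
$$
|\psi\rangle=\sum_z\sqrt{p_z}\,|z\rangle_Z\,(I_R\otimes V_z)|\Phi\rangle .
$$
We treat $ZR$ as the reference system and write $B$ for the $n$ qubits. The average entanglement fidelity is the expectation of
$$
T=\sum_z|z\rangle\langle z|\otimes(\mathrm{id}\otimes\mathcal D_z^\dagger)(\Phi),\qquad 0\le T\le I .
$$

*The entropy is deficient.* Put $q=p-n^{-1/3}$. The noise $\mathcal N_q^{\otimes n}$ has weight at most $pn$ with probability $1-o(1)$, so Bob corrects it with fidelity $1-o(1)$. Let $z$ denote the register $Z$ after dephasing. Data processing and continuity of conditional entropy [18] give $S(R|Bz)\le-\log M+o(n)$. Dephasing cannot lower the entropy, so
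$$
S(\omega_q)\le S(B)+S(z|B)+S(R|Bz)\le n(1+\kappa-r)+o(n).
\tag{5}
$$
The right side equals $n(H_4(p)-g)+o(n)$.

*The path is short.* Integrating Lemma 1 from $s_0$ to $q$ and using $S(\omega_{s_0})\ge0$ gives
$$
S(\omega_q)\ge n\Bigl(H_4(q)-\frac g2\Bigr)-\frac3{s_0}\int_{s_0}^q\sum_i(1-u_i)\,ds .
$$
By (5), the integral is at least $ngs_0/6-o(n)=2\gamma n-o(n)$. Equation (4) now yields
$$
W(\psi,\omega_{p+\gamma})\le n(p+\gamma)-2\gamma n+o(n)=n(p-\gamma)+o(n).
$$

*Eve imitates the stronger noise.* Apply Theorem 2 with $t=\lfloor pn\rfloor$. It gives a weight-$t$ attack whose final vector $y$ satisfies $|\langle y|b\rangle|\ge\gamma/(2p)-o(1)$, where $b$ purifies $\omega_{p+\gamma}$. The codebook corrects this attack, so $\|(I-T)y\|\le\sqrt\varepsilon$. Hence
$$
\sqrt{\operatorname{Tr}T\omega_{p+\gamma}}\ \ge\ |\langle y|T|b\rangle|\ \ge\ \frac\gamma{2p}-o(1).
$$
For each large $n$, some single code $(V_z,\mathcal D_z)$ therefore has fidelity at least a fixed positive constant over $\mathcal N_{p+\gamma}^{\otimes n}$. The two parts of Lemma 2 give the two claimed inequalities. ∎

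The key enters only through $S(z|B)$ in (5), and this quantity does not decrease as noise is added. We may therefore replace $\log K$ by the conditional entropy of $z$ given the output of $\mathcal N_p^{\otimes n}$. The identity of the encoder must remain uncertain even to someone who holds all the received qubits. In particular, private coins that can be read off from those qubits do not substitute for a key.

Combining the two bounds gives our main result.

**Theorem 4.** *For isometric codebooks, the attacks of Definition 1, and every $0<p<p^*$, we have $Q_{\rm adv}(p,\kappa)\le Q(p)$, and*
$$
Q_{\rm adv}(p,\kappa)=Q(p)\quad\Longleftrightarrow\quad\kappa\ge\Delta(p).
$$

*Proof.* The noise $\mathcal N_p^{\otimes n}$ has weight at most $pn$ with probability tending to $1/2$. Lemma 2(a) therefore gives $Q_{\rm adv}(p,\kappa)\le Q(p)$. If $\kappa\ge\Delta(p)$, Theorem 1 gives equality. If $\kappa<\Delta(p)$ and $(Q(p),\kappa)$ were achievable, Theorem 3 would give $Q(p)\le(1-\gamma)Q(p)$ with $\gamma>0$. This contradicts $Q(p)>0$. ∎

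Secrecy also affects whether any positive rate is possible.

**Corollary 1.** *In the same model, let $p_\kappa=\sup\{p:Q_{\rm adv}(p,\kappa)>0\}$. Then $p_\kappa\le p^*$, with equality if and only if $\kappa\ge H_4(p^*)-1$. This last quantity exceeds $0.02$. In particular, $p_0<p^*$.*

*Proof.* The bound $Q_{\rm adv}\le Q$ did not use $Q(p)>0$, so $p_\kappa\le p^*$. If $\kappa\ge H_4(p^*)-1$ and $p<p^*$, Theorem 1 achieves the positive rate $\min\{Q(p),H_4(p^*)-H_4(p)\}$.

Otherwise put $g_0=H_4(p^*)-1-\kappa>0$. For $p<p^*$ close enough to $p^*$, every positive rate has $g\ge g_0/2$, and $p+\gamma(g_0/2)>p^*$. Since $\gamma$ is increasing, Theorem 3 excludes every positive rate. Finally, $H_4(p^*)>H_4(0.1948)>1.02$. ∎

Theorem 3 also holds for the larger attack class of Leung and Smith, since that class contains ours. When $\Delta(p)=0$, their logarithmic key attains $Q(p)$. Thus, in their model and for $0<p<p^*$, isometric encoders with a sublinear key attain the depolarizing capacity exactly when that capacity equals the hashing bound.

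## V. Conclusions and Outlook

We have found the exact key rate at which isometric encoders make coherent worst-case errors no more harmful than depolarizing noise. This establishes a precise form of the need for confidentiality asserted in Ref. [3]. It also gives an operational meaning to the gap between quantum capacity and the hashing bound. The effect is tied to degeneracy, and recent work reports single-letter capacities at low noise [19].

Several questions remain open. We have not determined $Q_{\rm adv}(p,\kappa)$ for $\kappa<\Delta(p)$. In particular, we do not settle whether keyless isometric codes can exceed the hashing rate, which Ref. [5] conjectures they cannot. In the full Leung–Smith class, we only place the optimal key rate between $\Delta(p)$ and $H_4(p)$.

The lower bound has two further limits. It does not exclude an encoder that discards linearly many private random bits which Bob cannot recover. It also uses superpositions of locations, so it is not claimed against an adversary who chooses the attacked set classically. Finally, it would be valuable to reach the optimal key rate with efficient encoders and decoders.

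## Appendix A: Construction of the Codebook

Besides Eq. (1), we use three published results.

* **Classical coding [20].** An ensemble with Holevo information $\chi$ supports codes of every rate below $\chi$, with vanishing error, whose codewords are tensor products of ensemble states.

* **Decoupling [21].** Fix a channel $\mathcal N$, an input $\rho$, and a rate $r'>0$ below its coherent information. For large $\ell$ there is an isometric code of dimension $M=\lceil2^{r'\ell}\rceil$ whose reference–environment state is exponentially close in trace norm to $(I/M)\otimes\mathcal N^{c\,\otimes\ell}(\pi)$. Here $\pi$ is the normalized projector onto a most likely type class of $\rho^{\otimes\ell}$, so $\pi\le\operatorname{poly}(\ell)\,\rho^{\otimes\ell}$. Consequently some decoder has exponentially small entanglement infidelity.

* **Matrix Chernoff bound [22].** Let $Y_1,\dots,Y_K$ be independent copies of a $d\times d$ random matrix with $0\le Y\le\beta I$. With probability at least $1-de^{-x}$,
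$$
\Bigl\|\frac1K\sum_kY_k\Bigr\|\le2\|\mathbb EY\|+\frac{\beta x}K .
\tag{A1}
$$

Since lower rates follow by restricting to subspaces, we may assume $\kappa_0:=r-1+H_4(p)\ge0$. Fix $0<\eta<r/4$ and put $t=\lfloor pn\rfloor$. Constants in "exponentially small" may depend on $p$, $r$ and $\eta$.

### 1. An input that fills the output space

Choose a state $\rho_0$ on $m_0$ qubits with $I_c(\rho_0)\ge m_0(Q(p)-\eta)$. Let $S_B$ and $S_E$ be its output and environment entropies. All Pauli conjugates of $\rho_0$ have these same entropies, and their outputs form an ensemble with Holevo information $m_0-S_B$.

By classical coding, for large $k$ there are $J\ge2^{k(m_0-S_B-\eta m_0)}$ Pauli conjugates of $\rho_0^{\otimes k}$ whose outputs can be distinguished with vanishing error. Let $\rho_1$ be their uniform mixture, on $m_1=km_0$ qubits.

By the Holevo and Fano inequalities, the output entropy of $\rho_1$ is at least $kS_B+\log J-o(k)$. Its environment entropy is at most $kS_E+\log J$. For large $k$, its output entropy is thus at least $m_1(1-2\eta)$, and $I_c(\rho_1)\ge m_1(Q(p)-2\eta)$. Since also $I_c(\rho_1)\le m_1Q(p)$, its environment entropy is at least $m_1(1-Q(p)-2\eta)$.

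A maximally mixed qubit has coherent information $1-H_4(p)$ and environment entropy $H_4(p)$. Tensoring such qubits with copies of $\rho_1$ in a suitable proportion gives a state $\rho$ on $m$ qubits with
$$
I_c(\rho)\ge m(r-3\eta),\qquad S_p\ge m(1-r-3\eta),
$$
where $S_q=S(\mathcal N_q^{c\,\otimes m}(\rho))$.

In the Pauli basis of the environment, the diagonal of $\mathcal N_q^{c\,\otimes m}(\rho)$ is $\mathcal N_q^{c\,\otimes m}(I/2^m)$. The relative entropy between these two states is therefore $mH_4(q)-S_q$. For $q\le p$, the channel $\mathcal N_p$ is $\mathcal N_q$ followed by more noise, so $\mathcal N_q^c$ is obtained from $\mathcal N_p^c$ by a further channel. Data processing gives
$$
mH_4(q)-S_q\le mH_4(p)-S_p\le m(\kappa_0+3\eta)\qquad(q\le p).
\tag{A2}
$$

### 2. One decoder for all noise levels

Let $\ell=\lfloor(1-\eta)n/m\rfloor$. Apply decoupling to $\mathcal N_p^{\otimes m}$ and $\rho$, with $r'=m(r-4\eta)$. Append $n-\ell m$ qubits in the state $|0\rangle$, and call the resulting isometry $V$.

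Bob measures the appended qubits, finds a fraction $f$ of ones, and sets $\hat q=\min\{p,\,3f/2+\zeta\}$ for a small constant $\zeta$. He adds the noise that turns $\mathcal N_{\hat q}$ into $\mathcal N_p$, and then decodes.

Suppose the true noise is $\mathcal N_q^{\otimes n}$ with $q\le p$. Except with exponentially small probability, $q\le\hat q\le q+2\zeta$. The estimate is independent of the errors on the other qubits. Each such error is at most $(1+3\zeta)^n$ times more likely at level $q$ than at level $\hat q$. For small enough $\zeta$, the entanglement infidelity is therefore exponentially small, uniformly in $q\le p$. Let $\hat D$ be a Stinespring isometry of this decoder.

### 3. Removing large eigenvalues

Let $\varrho_q=\mathcal N_q^{\otimes n}(VV^\dagger/M)$ and $\mu_q=2^{-\ell S_q+2\eta n}/M$. We claim that the eigenvalues of $\varrho_q$ above $\mu_q$ have exponentially small total weight, uniformly in $q\le p$. Tensoring with the appended qubits cannot increase this weight, so we ignore them.

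The nonzero spectrum is then that of the reference–environment state. This state is exponentially close to $(I/M)\otimes\mathcal N_q^{c\,\otimes\ell m}(\pi)$, because it is obtained from the case $q=p$ by a channel.

Project onto the eigenvalues of $\mathcal N_q^{c\,\otimes m}(\rho)^{\otimes\ell}$ that are at most $2^{-\ell S_q+\eta n}$. This removes exponentially small weight, by the lower-tail bound for sums of nonnegative variables. The second moments in that bound are controlled by $m$ alone. Since $\pi\le\operatorname{poly}(\ell)\rho^{\otimes\ell}$, gentle measurement shows that the reference–environment state is exponentially close to an operator of norm at most $\mu_q/2$. Its weight above $\mu_q$ is at most twice the trace norm of the difference, which proves the claim.

For $0\le w\le t+1$, put $q=\min\{w,t\}/n$. Under $\mathcal N_q^{\otimes n}$, the error has weight $w$ with probability at least $1/(2n+2)$. For large $n$, each Pauli of weight $w$ has probability at least $(p/4)2^{-nH_4(q)}$.

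Let $\Pi_w$ project onto the eigenvalues of $\varrho_q$ that are at most $\mu_q$, with $\Pi_0=I$. Define
$$
G(P)=\Pi_{|P|}PV\qquad(|P|\le t+1),
$$
and extend $G$ linearly. For a family of operators indexed by Paulis, such as $G$, we use the same letter for the map $|P\rangle\otimes x\mapsto G(P)x$. By (A2), for large $n$,
$$
\|G\|^2=\Bigl\|\sum_PG(P)G(P)^\dagger\Bigr\|\le\sum_w\frac4p\,M2^{nH_4(q)}\mu_q\le L:=2^{n(\kappa_0+8\eta)} .
$$

Define the decoder's residual vector and its error operator by
$$
j(P)=(\langle\Phi|\otimes I)\bigl(I\otimes\hat DG(P)\bigr)|\Phi\rangle,\qquad E(P)=\hat DG(P)-I\otimes j(P).
$$
For scalars $c_P$ we have $\|\sum_Pc_Pj(P)\|^2\le L\sum_P|c_P|^2$. Hence $\|E\|^2\le4L$.

Consider the positive operator
$$
\sum_{w\le t+1}\mathbb E_{|P|=w}\Bigl[(G(P)-PV)^\dagger(G(P)-PV)+E(P)^\dagger E(P)\Bigr].
\tag{A3}
$$
Its normalized trace is exponentially small. For the first term this follows from the claim above. The second is at most twice the first plus twice the entanglement infidelity. Conditioning on the weight costs only a factor $2n+2$.

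By Markov's inequality, (A3) is at most $\epsilon I$ on a subspace of dimension at least $M/2$, with $\epsilon$ exponentially small. We restrict all inputs to this subspace. The decoder maps outputs outside it to a fixed state.

### 4. Choosing the keys

Let $g$ be a uniformly random qubit permutation followed by independent uniform single-qubit Cliffords. The encoder is $V_g=gV$, and the decoder is $\hat Dg^\dagger$. For $|P|\le t$ and each of the $3n$ weight-one Paulis $\sigma$, put
$$
E_g(P)=E(g^\dagger Pg),\qquad C_g^\sigma(P)=\sigma G_g(P)-G_g(\sigma P),
$$
where $G_g(P)=g\,G(g^\dagger Pg)$. Both families have squared norm at most $4L$.

Multiplying $g$ on the left by a uniform Pauli $h$ preserves its distribution. In either family, it multiplies the operator indexed by $P$ by the commutation sign of $h$ and $P$, apart from a unitary independent of $P$. The expected Gram matrices are therefore block diagonal in $P$.

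Up to sign, $g^\dagger Pg$ is uniform among the Paulis of weight $|P|$. Moreover,
$$
C_g^\sigma(P)=\sigma\bigl(G_g(P)-PV_g\bigr)-\bigl(G_g(\sigma P)-\sigma PV_g\bigr).
$$
By (A3), every diagonal block is at most $4\epsilon I$.

Draw $K=\lceil2^{n(\kappa_0+9\eta)}\rceil$ independent keys. Apply (A1) to the $3n+1$ Gram matrices, with $d\le8^n$ and $x=3n$. A union bound gives a choice of keys for which
$$
\frac1K\sum_zE_z^\dagger E_z\le\delta I,\qquad \frac1K\sum_z(C_z^\sigma)^\dagger C_z^\sigma\le\delta I\quad\text{for all }\sigma .
\tag{A4}
$$
Here $\delta=8\epsilon+12nL/K$ is exponentially small. Alice and Bob use these keys with equal probabilities.

### 5. Following the attack

We finish with a hybrid argument in the style of Ref. [23]. Fix an input $\psi$ and an attack. If the accumulated isometry after step $k$ is $\sum_PP\otimes e_P^k$, define
$$
y_z^k=\sum_PPV_z\psi\otimes e_P^k,\qquad x_z^k=\sum_PG_z(P)\psi\otimes e_P^k .
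$$
The first is the true state, and $x_z^0=y_z^0$. We measure distances in root mean square over $z$.

The next step has an expansion $U=I\otimes u_0+\sum_\sigma\sigma\otimes u_\sigma$. Taking the partial trace of $U^\dagger U=I$ gives $\sum_\sigma u_\sigma^\dagger u_\sigma\le I$. We have $y_z^{k+1}=Uy_z^k$, and linearity of $G_z$ gives
$$
Ux_z^k-x_z^{k+1}=\sum_\sigma\sum_PC_z^\sigma(P)\psi\otimes u_\sigma e_P^k .
$$
By (A4) and Cauchy–Schwarz, the right side has size at most $\sqrt{3n\delta}$. The final vectors $x_z$ and $y_z$ therefore differ by at most $n^2\sqrt{3n\delta}$.

Decoding $x_z$ produces $\psi$ tensored with a residual vector, plus the term $\sum_PE_z(P)\psi\otimes e_P$. By (A4), this term has size at most $\sqrt\delta$. Thus
$$
\varepsilon\le\bigl(n^2\sqrt{3n}+1\bigr)^2\delta ,
$$
which is exponentially small. The rate tends to $(1-\eta)(r-4\eta)$ and the key rate to $\kappa_0+9\eta$. Letting $\eta\to0$ proves Theorem 1. ∎

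For the Leung–Smith class, take every $\Pi_w=I$. Then $x_z=y_z$ for any isometry of the form (2), so no decomposition into steps is needed. Now $\|G\|^2\le2^{nH_4(p)+o(n)}$, which gives key rate $H_4(p)$.

## Appendix B: Entropy Growth and Transport Speed

We prove Lemma 1. The support of $\omega_s$ is constant for $0<s<1$, and logarithms are taken on this support. Then
$$
\frac d{ds}S(\omega_s)=\sum_i\operatorname{Tr}\bigl[(a_i-b_i)\log\omega_s\bigr].
$$

Fix $i$ and drop the index. We have $\omega_s=(1-s)a+sb$. Put
$$
\bar\omega=\frac{a+3b}4=\operatorname{Tr}_i\omega_s\otimes\frac I2,
$$
so that $\omega_s-\bar\omega=(3/4-s)(a-b)$. The operator $\log\bar\omega$ acts trivially on qubit $i$, so $\operatorname{Tr}[(a-b)\log\bar\omega]=0$. With $D$ denoting relative entropy,
$$
\operatorname{Tr}\bigl[(a-b)\log\omega_s\bigr]=\frac{D(\omega_s\|\bar\omega)+D(\bar\omega\|\omega_s)}{3/4-s}.
\tag{B1}
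$$

Measure the projector onto the positive part of $a-b$. Let $x$ and $y$ be its probabilities in $a$ and $b$, so $x-y=u$. Its probabilities in $\omega_s$ and $\bar\omega$ are $\alpha=(1-s)x+sy$ and $\beta=(x+3y)/4$. By data processing, (B1) is at least
$$
\Psi(x,y)=(x-y)\log\frac{\alpha(1-\beta)}{\beta(1-\alpha)} ,
$$
with $\Psi=0$ when $x=y$.

The function $\Psi$ is convex, by joint convexity of relative entropy. At $(1,0)$ it equals $\log(3(1-s)/s)=H_4'(s)$, and
$$
\partial_x\Psi=H_4'(s)+\Bigl(\frac1s-\frac43\Bigr)\log e,\qquad 
-\partial_y\Psi=H_4'(s)+\Bigl(4-\frac1{1-s}\Bigr)\log e .
$$
For $s\le1/4$ we have $H_4'(s)\le1/s$, and both expressions are at most $3/s$. The tangent plane at $(1,0)$ therefore gives
$$
\Psi(x,y)\ge H_4'(s)-\frac3s(1-x+y)=H_4'(s)-\frac3s(1-u).
$$
Summing over $i$ proves the lemma. ∎

## Appendix C: Two Properties of the Depolarizing Capacity

**Proof of Lemma 2(a).** This statement is not new. The polynomial-approximation argument below is reconstructed from our recollection of the work of Beigi and Tomamichel [14].

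Let $U$ be a Stinespring isometry of $\mathcal N_s$, and let $|\omega\rangle_{RBE}$ be the pure state after $U^{\otimes n}$ acts on the encoded half of $\Phi$. Let $\hat D$ be an isometry of the decoder, and suppose the fidelity is at least a constant $f>0$. There is then a unit vector $\vartheta$, on the decoder's residual system and $E$, such that $v=\hat D^\dagger(\Phi\otimes\vartheta)$ satisfies
$$
\|v\|\le1,\qquad|\langle v|\omega\rangle|\ge\sqrt f,\qquad \operatorname{Tr}_B|v\rangle\langle v|\le\frac IM\otimes\vartheta_E .
$$

Let $N=\sum_i(I-UU^\dagger)_i$, and let $\Pi$ project onto its kernel. Since $\Pi\omega=\omega$, we have $\|\Pi v\|\ge\sqrt f$. A rescaled Chebyshev polynomial $\varphi$ of degree $d=O(\sqrt n\log n)$ satisfies $\varphi(0)=1$ and $|\varphi|\le n^{-2}$ on $[1,n]$. Thus $v'=\varphi(N)v$ lies within $n^{-2}$ of $\Pi v$.

Expand $\varphi(N)=\sum_{|P|\le d}P_B\otimes Y_P$. There are $\nu\le(3n+1)^d=2^{o(n)}$ terms. Each $Y_P$ is a normalized partial trace of a contraction, so $\|Y_P\|\le1$. Cauchy–Schwarz gives
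$$
\operatorname{Tr}_B|v'\rangle\langle v'|\le\frac IM\otimes\nu\sum_PY_P\vartheta_EY_P^\dagger ,
$$
and the operator on $E$ has trace at most $\nu^2$. The normalized state $v'$ therefore has
$$
S(R|E)\ge\log M-2\log\nu+\log\|v'\|^2=\log M-o(n).
$$

By continuity of conditional entropy [18], the same bound holds for the normalized state $\Pi v$. This state lies in the image of $U^{\otimes n}$, so its $S(R|E)$ is the coherent information of some channel input. By (1), it is at most $nQ(s)$. ∎

**Proof of Lemma 2(b).** The channel $\mathcal N_s$ can be implemented by applying $\mathcal N_p$, keeping the output with probability $\lambda=(3-4s)/(3-4p)$, and otherwise replacing it by $I/2$. The coherent information $-S(R|B)$ is convex in the state. It is therefore at most the average of $-S(R|B_\Lambda)$ over the random set $\Lambda$ of kept qubits. By convexity again and (1), each term is at most $|\Lambda|\,Q(p)$. The average of these bounds is $\lambda nQ(p)$, and (1) completes the proof. ∎

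## References

[1] S. Lu, L.-M. Duan and D.-L. Deng, *Quantum adversarial machine learning*, arXiv:2001.00030.

[2] N. Liu and P. Wittek, *Vulnerability of quantum classification to adversarial perturbations*, arXiv:1905.04286.

[3] W. Gong, D. Yuan, W. Li and D.-L. Deng, *Enhancing quantum adversarial robustness by randomized encodings*, arXiv:2212.02531.

[4] D. Leung and G. Smith, *Communicating over adversarial quantum channels using quantum list codes*, arXiv:quant-ph/0605086, especially Sec. V.

[5] F. Ma, X. Tan and J. Wright, *Haar random codes attain the quantum Hamming bound, approximately*, arXiv:2510.07158.

[6] C. Crépeau, D. Gottesman and A. Smith, *Approximate quantum error-correcting codes and secret sharing schemes*, arXiv:quant-ph/0503139.

[7] T. Bergamaschi, L. Golowich and S. Gunn, *Approaching the quantum Singleton bound with approximate error correction*, arXiv:2212.09935.

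[8] M. Langberg, *Private codes or succinct random codes that are (almost) perfect*, Proc. FOCS, 325 (2004).

[9] R. Ahlswede, I. Bjelaković, H. Boche and J. Nötzel, arXiv:1010.0418; H. Boche, C. Deppe, J. Nötzel and A. Winter, arXiv:1801.04572.

[10] D. P. DiVincenzo, P. W. Shor and J. A. Smolin, *Quantum channel capacity of very noisy channels*, arXiv:quant-ph/9706061.

[11] A. Krohn-Grimberghe, *A certified lower bound on the quantum-capacity threshold of the depolarizing channel*, arXiv:2608.15870, Corollary 6 (its parameter is our $p/3$). See also A. Agarwal et al., arXiv:2605.09138, and R. G. Ahmed et al., arXiv:2609.39747.

[12] G. De Palma, M. Marvian, D. Trevisan and S. Lloyd, *The quantum Wasserstein distance of order 1*, IEEE Trans. Inf. Theory **67**, 6627 (2021).

[13] A. Belovs and D. Yolcu, *One-way ticket to Las Vegas and the quantum adversary*, arXiv:2301.02003.

[14] S. Beigi and M. Tomamichel, and H.-C. Cheng and M. Tomamichel, preprints on the strong converse for quantum capacity (2026). These attributions are from memory; Appendix C does not rely on them.

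[15] S. Lloyd, Phys. Rev. A **55**, 1613 (1997); P. W. Shor, MSRI lecture notes (2002); I. Devetak, IEEE Trans. Inf. Theory **51**, 44 (2005).

[16] D. Bruß et al., Phys. Rev. A **57**, 2368 (1998).

[17] M. Horodecki, P. Horodecki and R. Horodecki, Phys. Rev. A **60**, 1888 (1999).

[18] R. Alicki and M. Fannes, J. Phys. A **37**, L55 (2004).

[19] *Single-letter quantum capacity of low-noise channels*, arXiv:2612.22841; *Quantum capacity of all low-noise channels: exact solution and high orders*, arXiv:2612.20522.

[20] A. S. Holevo, IEEE Trans. Inf. Theory **44**, 269 (1998); B. Schumacher and M. D. Westmoreland, Phys. Rev. A **56**, 131 (1997).

[21] P. Hayden, M. Horodecki, A. Winter and J. Yard, *A decoupling approach to the quantum capacity*, Open Syst. Inf. Dyn. **15**, 7 (2008).

[22] R. Ahlswede and A. Winter, IEEE Trans. Inf. Theory **48**, 569 (2002); J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).

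[23] C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani, SIAM J. Comput. **26**, 1510 (1997).
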